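\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ahat}{\widehat{\mathcal{A}}}
\newcommand{\dnu}{\,\mathrm{d}\nu}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Certifying Membership Privacy with Finite Adversaries:\\ A Square-Root Law for Training Runs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A membership inference attack that fails may simply have used too few shadow models. We determine how many training runs an auditor needs in order to rule this out. The attackers we consider see a model's score on the target record, use a different rule for each record, and have unlimited shadow models. We give an audit that bounds the advantage of all such attackers. It is valid for every training algorithm, with no assumption of independence across records, stability or smoothness. For $N$ records and scores with $d$ values, the number of runs needed to certify advantage $\epsilon$ for a sufficiently private algorithm is
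\[
\Theta\bigg(\frac{\sqrt d}{\epsilon}+\frac{\sqrt d}{\epsilon^2\sqrt N}+\frac{d^{2/3}}{\epsilon^{4/3}N^{1/3}}\bigg).
\]
The lower bound holds even for auditors that choose their training sets adaptively. For large populations the cost is $\sqrt d/\epsilon$, the square root of the order $d/\epsilon^2$ runs needed to learn a near-optimal attack. The guarantees extend to real-valued confidences and require no bound on a Barron constant.
\end{abstract}

\section{Introduction}

A trained model can reveal which records were in its training set, and the usual way to assess this risk is to attack the model \cite{shokri}. A successful attack settles the matter. A failed attack does not, because a better equipped attacker might succeed. Diaz, Kairouz, Liao and Sankar \cite{dkls} asked when the failure of a \emph{finite adversary} implies the failure of every adversary. Membership inference was their first motivating example.

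Their answer assumes an i.i.d.\ sample of pairs, each consisting of a membership bit and a confidence value. It covers attackers that apply one rule to all records. For continuous confidences it also requires a bound on the Barron constant of the unknown optimal rule. These restrictions matter in membership inference. The pairs produced by one trained model are dependent, and the algorithm under audit controls the dependence. Moreover, strong attacks fit a separate rule to each record, using many retrained shadow models \cite{sablayrolles,carlini}.

What separates a finite adversary from an unbounded one is therefore the number of \emph{training runs}. One can restore independence by auditing each record on its own. However, every sample then costs a full run, and certifying advantage $\epsilon$ takes at least order $1/\epsilon^2$ runs.

\subsection{Contributions}

We ask how many training runs are needed to certify that no record-specific attacker succeeds, when nothing is assumed about the training algorithm. Our results are the following.

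\begin{enumerate}
\item We construct an audit from one simple shadow-model attack (Theorem~\ref{thm:upper}). With $O(m\log(2/\delta))$ runs, it returns a number that, with probability $1-\delta$, bounds the advantage of every attacker and is at most a constant times
\begin{equation}
\label{eq:rho}
\rho_d:=\frac{\sqrt d}{m}+\left(\frac{d(d+m)}{Nm^3}\right)^{1/4}+\alpha\sqrt{1+\frac dm}.
\end{equation}
Here $N$ is the number of records and $d$ is the effective number of score values. The parameter $\alpha$ measures the average leakage of the algorithm and is small under differential privacy. The auditor does not need to know it.

\item We show that no auditor does better, even with adaptively chosen training sets (Theorem~\ref{thm:lower}). Every contribution to \eqref{eq:rho} is optimal up to a constant, except $\alpha\sqrt{d/m}$, which is optimal up to a factor $\log^4(2Nd)$.

\item We deduce a square-root law (Corollary~\ref{cor:runs} and Proposition~\ref{prop:attack}). Once $N\ge\epsilon^{-2}+\sqrt d/\epsilon$, certification takes $\Theta(\sqrt d/\epsilon)$ runs. Learning an attack with half the optimal advantage takes $\Omega(d/\epsilon^2)$ runs, for every $N$.
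\end{enumerate}

The rate $1/m$ may look impossible, since $m$ runs are only $m$ independent observations. Indeed, the optimal advantage cannot be \emph{estimated} faster than $1/\sqrt m$. An audit can be faster because, for a private algorithm, the success of an attack on $N$ records varies very little from run to run. A large fluctuation is thus evidence of leakage, even when it makes the attack do worse than chance. We show that an attack whose score stays near zero leaves only a small amount of leakage unaccounted for.

\subsection{Related Work}

The program of \cite{dkls} was continued in \cite{dks,welfert}, which bound the minimum mean square error from i.i.d.\ samples. Most work on privacy auditing goes in the other direction and bounds the privacy loss from \emph{below} \cite{jagielski}. There, randomizing many records at once reduces the number of runs \cite{pillutla}, down to one \cite{steinke}; see \cite{cebere} for audits without retraining. We use the same randomization for \emph{upper} bounds, and we borrow from \cite{steinke} the idea of exposing the membership bits one at a time. Black-box upper bounds on privacy parameters are studied in \cite{gilbert,liuoh}, where each run gives one sample for one database. To our knowledge, the number of runs needed for an upper bound with many dependent records had not been determined.

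For $N=1$ our problem is closeness testing, with sample complexity $\sqrt d/\epsilon^2+d^{2/3}/\epsilon^{4/3}$ \cite{batu,chan}. For independent records it is essentially closeness testing on $Nd$ symbols, or conditional independence testing \cite{cdks}. This accounts for the middle term of \eqref{eq:rho}. Tian, Kong and Valiant \cite{tian} obtain a rate $1/m$ for a population of \emph{independent} coins. Our main finding is that arbitrary dependence costs exactly the additive term $\sqrt d/m$.

Several of our tools are known. The weights in the audit adapt the flattening method of Diakonikolas and Kane \cite{dk}. The inner product of two independent sample sums is a standard test statistic; see \cite{dkp}. Lemma~\ref{lem:key} is in the spirit of Hoffmann-J{\o}rgensen inequalities for $U$-statistics \cite{glz}. Parts (c), (d) and (e) of the proof of Theorem~\ref{thm:lower} adapt, respectively, Paninski's construction \cite{paninski}, the heavy and light symbols of \cite{batu,chan}, and moment matching as in \cite{wuyang,cjkl}.

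\section{Preliminaries}

This section fixes notation and records three classical inequalities. We write $[d]$ for $\{1,\ldots,d\}$ and $\mathrm{TV}$ for total variation distance. The letters $c,C,C_0,C_1,\ldots$ denote positive absolute constants, and logarithms are natural. All measurable spaces are standard Borel and all Hilbert spaces are real and separable.

The first inequality is of Rosenthal type. It also holds for any seminorm induced by a positive semidefinite bilinear form.

\begin{proposition}
\label{prop:moment}
Let $\xi_1,\ldots,\xi_m$ be bounded i.i.d.\ elements of a Hilbert space. Put $Z=\sum_j\xi_j$ and $v=\E\|Z\|^2$. Then
\[
m\E\|\xi_1\|^2\le v\qquad\text{and}\qquad \E\|Z\|^4\le4v^2+48m\E\|\xi_1\|^4 .
\]
In particular, if $\|\xi_1\|^2\le b$, then $\E\|Z\|^4\le4v^2+48bv$.
\end{proposition}

\begin{proof}
The first claim follows from $v=m\E\|\xi_1\|^2+m(m-1)\|\E\xi_1\|^2$. For the second, let $a=\|\E Z\|$, $\xi=\xi_1-\E\xi_1$ and $s^2=m\E\|\xi\|^2$, so that $v=a^2+s^2$. Expanding the fourth power gives
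\[
\E\|Z\|^4\le a^4+6a^2s^2+4am\E\|\xi\|^3+3s^4+m\E\|\xi\|^4 .
\]
Now use $4a\|\xi\|^3\le2a^2\|\xi\|^2+2\|\xi\|^4$ and $\E\|\xi\|^4\le16\E\|\xi_1\|^4$.
\end{proof}

The second is a form of the Paley--Zygmund inequality.

\begin{proposition}
\label{prop:pz}
Let $Z$ be a real random variable with $v=\E Z^2<\infty$ and $\E Z^4\le K_1v^2+K_2v$. If $\PP(|Z|>u)\le1/(2K_1)$, then $v$ is at most a constant that depends only on $K_1$, $K_2$ and $u$.
\end{proposition}

\begin{proof}
By the Cauchy--Schwarz inequality, $v-u^2\le\E[Z^2\mathbf 1_{|Z|>u}]\le(v^2/2+K_2v/(2K_1))^{1/2}$. This fails for large $v$.
\end{proof}

The third is L\'evy's inequality \cite[Prop.~2.3]{lt}. For independent symmetric real random variables $\xi_j$ and $u>0$,
\begin{equation}
\label{eq:levy}
\PP\Big(\max_j|\xi_j|>u\Big)\le2\,\PP\Big(\Big|\sum_j\xi_j\Big|>u\Big).
\end{equation}
We also use two Chernoff bounds. Let $Z$ be Poisson or a sum of independent $[0,1]$-valued variables, with mean $\mu>0$. Then $\PP(Z\le\mu/2)\le e^{-\mu/8}$ and $\PP(Z\ge4\mu)\le e^{-\mu}$.

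\section{Problem Setup and Motivation}

Here we describe the training algorithm, the attackers and the auditor.

\subsection{General Setup}

Fix a population of $N$ records. The membership vector $S=(S_1,\ldots,S_N)$ is uniform on $\{\pm1\}^N$, and a model is trained on the records with $S_i=1$. Let $U_i$ be the model's \emph{raw score} on record $i$, such as its prediction, confidence or loss. For us, a \emph{training algorithm} is an arbitrary Markov kernel from $S$ to $U=(U_1,\ldots,U_N)$. Each $U_i$ may depend on all of $S$ and on randomness shared by all records.

The attacker sees a \emph{released score} $T_i\in\mathcal T$. Given $(S,U)$, the $T_i$ are independent, and $T_i$ has a known density $w(\cdot|U_i)$ with respect to a $\sigma$-finite measure $\nu$. We normalize $\nu$ so that
\begin{equation}
0\le w(t|u)\le1 .
\end{equation}
This covers both settings of \cite{dkls}.

{\bf Classification setting.} Here $T_i=U_i\in[d]$, $\nu$ is counting measure and $w(t|u)=\mathbf 1_{t=u}$. Thus $\nu(\mathcal T)=d$.

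{\bf Representation setting.} Here $T_i$ is a noisy version of $U_i$ with Lebesgue density $f(t|U_i)$. We take $\nu(\mathrm dt)=\sup_uf(t|u)\,\mathrm dt$. The effective number of score values, $\nu(\mathcal T)$, is then the exponential of the maximal leakage of the noise channel \cite{issa}. It depends only on the noise and on the range of the raw scores.

\subsection{Attackers}

An \emph{attacker} is a family $h=(h_1,\ldots,h_N)$ of measurable maps $h_i:\mathcal T\to[-1,1]$. Its advantage and the optimal advantage are
\begin{equation}
A(h):=\frac1N\sum_{i=1}^N\E[S_ih_i(T_i)],\qquad
\A:=\sup_hA(h)=\frac1N\sum_{i=1}^N\E\big|\E[S_i|T_i]\big| .
\end{equation}
The supremum allows full knowledge of the records and of the training algorithm, and hence unlimited shadow models. For any attack, the true positive rate exceeds the false positive rate by at most $\A$, where both rates are averaged over records. The minimal average squared loss is at least $1-\A$, and the minimal average log-loss is at least $(1-\A)\log2$. So an upper bound on $\A$ gives lower bounds for both losses studied in \cite{dkls}.

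It is important that $h_i$ may depend on $i$. Suppose that $T_i=z_iS_i$ for fixed signs with $\sum_iz_i=0$. Then every rule common to all records has advantage $0$, yet $\A=1$.

For a real number $d\ge1$, define
\begin{equation}
\A_d:=\sup\Big\{A(h):\ \frac1N\sum_{i=1}^N\int h_i^2\dnu\le d\Big\}.
\end{equation}
If $\nu(\mathcal T)\le d$, the constraint is void and $\A_d=\A$. The extra generality is used only in Section~\ref{sec:noiseless}.

To say on which algorithms an audit should succeed, we use a much stronger observer. It knows all the scores $T=(T_1,\ldots,T_N)$ and all the other membership bits $S_{-i}$. Let
\begin{equation}
\alpha^2:=\frac1N\sum_{i=1}^N\E\big[\E[S_i|T,S_{-i}]^2\big].
\end{equation}
Then $\A\le\alpha$. If the map from $S$ to $T$ is $(\epsilon_0,\delta_0)$-differentially private, then $\alpha^2\le\tanh^2(\epsilon_0/2)+\delta_0$. Indeed, the output laws for two neighboring inputs are a post-processing of the mechanism that reveals the bit with probability $\delta_0$ and otherwise applies $\epsilon_0$-randomized response \cite{kov}. A small $\alpha$ still allows the model to depend strongly on the training set as a whole.

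\subsection{Auditors}

In one \emph{training run}, the auditor chooses a membership vector, runs the algorithm with fresh randomness, and observes $U$. The choices may be adaptive. At the end, the auditor outputs a number $\Ahat$. We call the auditor \emph{sound} if $\PP(\Ahat\ge\A)\ge3/4$ for \emph{every} training algorithm. We want a sound auditor that uses few runs and whose output is small whenever $\alpha$ is small.

\section{Main Results}

We first construct the audit and then prove that it is optimal.

\subsection{The Audit}

Fix $m\in\mathbb N$ and $d\ge1$, and put $\kappa=1+m/d$. A \emph{batch} consists of $3m$ independent runs $(S^j,U^j)$ with uniform membership vectors. The first $m$ runs define weights, and the next $m$ are shadow runs that define an attack:
\begin{equation}
q_i(t):=\kappa+\sum_{j=1}^mw(t|U_i^j),\qquad
\hat h_i(t):=\frac1{q_i(t)}\sum_{j=m+1}^{2m}S_i^j\,w(t|U_i^j).
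\end{equation}
In the classification setting, $\hat h_i(t)$ is a weighted vote of the shadow models that gave record $i$ the score $t$. The last $m$ runs evaluate this finite adversary:
\begin{equation}
V:=\sum_{j=2m+1}^{3m}\frac1N\sum_{i=1}^NS_i^j\int\hat h_i(t)\,w(t|U_i^j)\dnu(t),\qquad
\Gamma:=\frac{\sqrt{d+(d+m)|V|}}{m}.
\end{equation}
Let $\beta=1/300$. Given $\delta\in(0,1)$, the auditor performs $r=\lceil8\beta^{-1}\log(2/\delta)\rceil$ independent batches. Its output $\Ahat$ is $C_0$ times the $\lceil\beta r/2\rceil$-th largest of the $r$ values of $\Gamma$. The absolute constant $C_0$ is fixed in the proof.

\begin{theorem}
\label{thm:upper}
Let $N,m\in\mathbb N$, $d\ge1$ and $\delta\in(0,1)$. The audit uses at most $Cm\log(2/\delta)$ training runs. For every training algorithm, with probability at least $1-\delta$,
\begin{equation}
\label{eq:main}
\A_d\ \le\ \Ahat\ \le\ C\left[\frac{\sqrt d}{m}+\left(\frac{d(d+m)}{Nm^3}\right)^{1/4}+\alpha\sqrt{1+\frac dm}\,\right].
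\end{equation}
In particular, if $\nu(\mathcal T)\le d$, then on this event $\Ahat$ bounds the advantage of every attacker.
\end{theorem}

For an arbitrary algorithm, $V$ need not concentrate, so a small value of $V$ does not show that $\E V$ is small. The next lemma takes the place of concentration. It shows that the mean is small after discarding a fraction $1/m$ of the possible runs.

\begin{lemma}
\label{lem:key}
Let $\tau>0$, and let $\Phi$ be a random element of a Hilbert space with $\|\Phi\|^2\le\tau$. Let $X$ and $Y$ be independent, each a sum of $m$ independent copies of $\Phi$. If $\PP(|\ip XY|>\tau)\le\beta$, then there is a measurable set $G$ such that
\[
\PP(\Phi\notin G)\le\frac1m\qquad\text{and}\qquad\big\|\E[\Phi\,|\,\Phi\in G]\big\|^2\le\frac{C\tau}{m^2}.
\]
\end{lemma}

\begin{proof}
By scaling, assume that $\tau=1$. Write $X=\sum_j\Phi_j$ and $V=\ip XY$.

\emph{Step 1: no single summand is large.} Condition on $Y$. The variables $\xi_j=\ip{\Phi_j}Y$ are then i.i.d.\ with sum $V$. Let $\xi^\circ$ be a median of $\xi_1$, and let $(\xi_j')$ be an independent copy of $(\xi_j)$. Suppose that $j$ is the first index with $|\xi_j-\xi^\circ|>2$. With probability at least $1/2$, the variable $\xi_j'$ lies weakly on the other side of $\xi^\circ$. Together with \eqref{eq:levy}, this gives
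\[
\PP\Big(\max_j|\xi_j-\xi^\circ|>2\,\Big|\,Y\Big)\le2\,\PP\Big(\max_j|\xi_j-\xi_j'|>2\,\Big|\,Y\Big)\le8\,\PP(|V|>1\,|\,Y).
\]
If every $\xi_j$ is within $2$ of $\xi^\circ$, then every $\xi_j$ is within $4$ of the average $V/m$. Hence
\begin{equation}
\label{eq:rows}
\PP\Big(\max_j|\ip{\Phi_j}Y|>5\Big)\le9\beta .
\end{equation}

\emph{Step 2: the set $G$.} Define
\[
G:=\big\{\varphi:\ \|\varphi\|\le1,\ \PP(|\ip\varphi Y|>5)\le1/8\big\}.
\]
Since $Y$ is independent of the $\Phi_j$, \eqref{eq:rows} shows that some $\Phi_j$ lies outside $G$ with probability at most $72\beta\le1/4$. So $\PP(\Phi\in G)^m\ge3/4$, which implies $\PP(\Phi\notin G)\le1/m$.

For $\varphi\in G$, the variable $\ip\varphi Y$ is a sum of i.i.d.\ terms bounded by $1$. Propositions~\ref{prop:moment} and~\ref{prop:pz}, with $K_1=4$, give $\E\ip\varphi Y^2\le C_1$.

\emph{Step 3: conditioning on $G$.} From now on, condition on the event that all $2m$ summands lie in $G$. The summands remain i.i.d., with mean $\mu=\E[\Phi|\Phi\in G]$. By Step~2, under the new law,
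\begin{equation}
\label{eq:conditioned}
\PP(|V|>1)\le\frac{16}9\beta\le\frac1{32},\qquad
|\varphi|_*^2:=\E\ip\varphi Y^2\le C_2\quad\text{for all }\varphi\in G,
\end{equation}
where $C_2=4C_1/3$. Since $X$ and $Y$ have the same law, $\E[V^2|Y]=|Y|_*^2$. Put $v=\E V^2$.

We apply Proposition~\ref{prop:moment} three times. Conditionally on $Y$, it gives
\[
m\E\ip{\Phi_1}Y^2\le v,\qquad \E V^4\le4\E|Y|_*^4+48m\E\ip{\Phi_1}Y^4 .
\]
For the seminorm $|\cdot|_*$, it gives $\E|Y|_*^4\le4v^2+48C_2v$. For fixed $\varphi\in G$, it gives
\[
\E\ip\varphi Y^4\le(4C_2+48)\,\E\ip\varphi Y^2 .
\]
Combining these bounds, $\E V^4\le16v^2+C_3v$. By \eqref{eq:conditioned} and Proposition~\ref{prop:pz} with $K_1=16$, we get $v\le C_4$. Finally, $m^2\|\mu\|^2=\E V\le\sqrt v\le\sqrt{C_4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Consider one batch and condition on the weights $q_i$. For families of functions on $\mathcal T$, define
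\[
\ip\varphi\psi:=\frac1N\sum_{i=1}^N\int\frac{\varphi_i\psi_i}{q_i}\dnu .
\]
Associate with a run $(S,U)$ the vector $\Phi$ given by $\Phi_i(t)=S_iw(t|U_i)$. Since $w\le1$ and $q_i\ge\kappa$, we have $\|\Phi\|^2\le1/\kappa$. Let $X$ and $Y$ be the sums of these vectors over the shadow runs and the evaluation runs, respectively. Then $V=\ip XY$.

\emph{Step 1: $\Gamma$ is not too small.} Let $\tau_0$ be the least $u\ge0$ such that $\PP(|V|>u)\le\beta$. Then $\PP(|V|\ge\tau_0)\ge\beta$. Apply Lemma~\ref{lem:key} with $\tau=\tau_0+1/\kappa$ to obtain a set $G$.

Let $h$ be an attacker admitted in the definition of $\A_d$, and write $hq=(h_iq_i)_i$. We have
\[
A(h)=\E\ip{hq}\Phi,\qquad|\ip{hq}\Phi|\le1,\qquad\|hq\|^2\le\kappa d+m\le2(d+m).
\]
Split the expectation according to whether $\Phi\in G$. Using $(d+m)/\kappa=d\ge1$, we obtain
\[
A(h)\le\frac1m+\frac{\sqrt{2C(d+m)\tau}}m\le C_0\,\frac{\sqrt{d+(d+m)\tau_0}}m,
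\]
where $C$ is the constant of Lemma~\ref{lem:key} and $C_0=1+\sqrt{2C}$. Take the supremum over $h$, and then average over the weights. This gives
\begin{equation}
\label{eq:sound}
\PP(C_0\Gamma\ge\A_d)\ge\beta .
\end{equation}

\emph{Step 2: a decomposition of one run.} Attach released scores $T$ to the run, and set
\[
\eta_i:=\E[S_i\,|\,T,S_1,\ldots,S_{i-1}].
\]
Let $p_i(t)=\E w(t|U_i)$ be the density of $T_i$, and let $\gamma_i(t)=\E[\,|\eta_i|\,|\,T_i=t]$. By Jensen's inequality,
\begin{equation}
\label{eq:gamma}
\frac1N\sum_i\int\gamma_i^2p_i\dnu\le\frac1N\sum_i\E\eta_i^2\le\alpha^2 .
\end{equation}
Write $\Phi=B+M$, where $B_i(t):=w(t|U_i)\,\E[\eta_i\,|\,S,U,T_i=t]$. Then $|B_i(t)|\le w(t|U_i)$, and $\E|B_i(t)|\le\gamma_i(t)p_i(t)$ for $\nu$-almost every $t$. For bounded functions $f_i$,
\[
\sum_i\int f_iM_i\dnu=\E\Big[\sum_i(S_i-\eta_i)f_i(T_i)\,\Big|\,S,U\Big].
\]
Given $T$, the variables $S_i-\eta_i$ are martingale differences with variance at most $1$. Therefore $\E M=0$ and
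\begin{equation}
\label{eq:martingale}
\E\Big(\sum_i\int f_iM_i\dnu\Big)^2\le\sum_i\int f_i^2p_i\dnu .
\end{equation}

\emph{Step 3: $\Gamma$ is not too large.} Sum the decomposition over runs to write $X=B^X+M^X$ and $Y=B^Y+M^Y$. Then
\[
V=\ip X{M^Y}+\ip{M^X}{B^Y}+\ip{B^X}{B^Y}.
\]
Since $\E\Phi=\E B$, both $\E X_i(t)^2$ and $\E B_i^Y(t)^2$ are at most $mp_i+m^2\gamma_i^2p_i^2$. Apply \eqref{eq:martingale} with $f_i=X_i/q_i$ to each evaluation run, and with $f_i=B_i^Y/q_i$ to each shadow run. Still conditionally on the weights, we get
\begin{equation}
\label{eq:fluct}
\max\Big\{\E\ip X{M^Y}^2,\ \E\ip{M^X}{B^Y}^2\Big\}\le\frac1{N^2}\sum_i\int\frac{m^2p_i^2+m^3\gamma_i^2p_i^3}{q_i^2}\dnu .
\end{equation}
By the independence of the two groups of runs,
\begin{equation}
\label{eq:bias}
\E|\ip{B^X}{B^Y}|\le\frac1N\sum_i\int\frac{m^2\gamma_i^2p_i^2}{q_i}\dnu .
\end{equation}

We now average over the weights. The variable $q_i(t)-\kappa$ is a sum of independent $[0,1]$-valued terms, with mean $x=mp_i(t)$. Since $\kappa\ge1$, the Chernoff bound gives
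\[
\E q_i(t)^{-2}\le\frac4{(\kappa+x)^2}+\frac{e^{-x/8}}{\kappa^2}\le\frac{4+(1+x)^2e^{-x/8}}{(\kappa+x)^2}\le\frac{49}{(\kappa+x)^2}.
\]
In particular, $\E q_i(t)^{-1}\le7/(\kappa+x)$. By \eqref{eq:gamma}, the average of the right side of \eqref{eq:bias} is at most $7m\alpha^2$. Since $x^2/(\kappa+x)^2\le x/\kappa$, the average of the right side of \eqref{eq:fluct} is at most $49(m/\kappa+m\alpha^2)/N$. Hence
\[
\E|V|\le7m\alpha^2+14\sqrt{\frac m{\kappa N}}+14\alpha\sqrt{\frac mN}\le14m\alpha^2+24\sqrt{\frac m{\kappa N}}.
\]
The last step uses $2\alpha\sqrt{m/N}\le m\alpha^2+1/N$ and $m/\kappa=md/(d+m)\ge1/2$. With $\rho_d$ as in \eqref{eq:rho}, it follows that
\begin{equation}
\label{eq:complete}
\E\Gamma^2\le\frac d{m^2}+14\Big(1+\frac dm\Big)\alpha^2+24\sqrt{\frac{d(d+m)}{Nm^3}}\le24\rho_d^2 .
\end{equation}

\emph{Step 4: combining the batches.} If $\Ahat<\A_d$, then fewer than $\beta r/2$ batches satisfy $C_0\Gamma\ge\A_d$. By \eqref{eq:sound} and the Chernoff bound, this has probability at most $e^{-\beta r/8}\le\delta/2$.

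By \eqref{eq:complete} and Markov's inequality, each batch has $\Gamma^2>192\rho_d^2/\beta$ with probability at most $\beta/8$. The probability that at least $\beta r/2$ batches do so is again at most $e^{-\beta r/8}\le\delta/2$. Outside these two events, \eqref{eq:main} holds.
\end{proof}

{\bf Remark.} The parameter $\alpha$ on the right of \eqref{eq:main} cannot be replaced by $\A$. Let $T_i=\zeta S_i$, where $\zeta$ is one random sign shared by all records. Then $\A=|\E\zeta|$, and each run reveals only one sample of $\zeta$. Distinguishing $\A=0$ from $\A=\epsilon$ thus takes order $1/\epsilon^2$ runs for every $N$. Such an algorithm is not private: anyone who knows one membership bit recovers all the others, so $\alpha=1$ when $N\ge2$.

\subsection{Optimality}

The next theorem shows that each term in \eqref{eq:main} is necessary.

\begin{theorem}
\label{thm:lower}
Consider the classification setting with $d\ge2$. Fix a sound, possibly adaptive, auditor that uses $m$ training runs. For every $a\in[0,1]$, there is a training algorithm with $\alpha\le a$ for which, with probability at least $1/4$,
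\begin{equation}
\label{eq:lower}
\Ahat\ge c\min\left\{1,\ \frac{\sqrt d}m+\left(\frac{d(d+m)}{Nm^3}\right)^{1/4}+a+\frac a{\log^4(2Nd)}\sqrt{\frac dm}\,\right\}.
\end{equation}
\end{theorem}

\begin{proof}
Let $K=\lfloor d/2\rfloor\ge d/3$. We use algorithms of the form
\[
U_i=(J_i,\zeta_iS_i)\in[K]\times\{\pm1\},
\]
where the \emph{cells} $J\in[K]^N$ and the \emph{signs} $\zeta\in\{\pm1\}^N$ are drawn independently of $S$. For these algorithms,
\[
\A=\frac1N\sum_i\E\big|\E[\zeta_i|J_i]\big| .
\]
If the signs are independent given $J$, with conditional means in $[-a,a]$, then $\alpha\le a$. Whichever membership vectors the auditor chooses, its view can be simulated from $m$ independent copies of $(J,\zeta)$. We call these copies the data.

Suppose that two priors $\Pi_0$ and $\Pi_1$ on such algorithms have the following properties:
\begin{itemize}
\item $\alpha\le a$ almost surely under $\Pi_0$;
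\item $\A\ge\epsilon'$ with probability at least $3/4$ under $\Pi_1$;
\item the two resulting laws of the data satisfy $\mathrm{TV}\le1/4$.
\end{itemize}
By soundness, $\Ahat\ge\epsilon'$ with probability at least $9/16$ under $\Pi_1$. The same event then has probability at least $5/16$ under $\Pi_0$, and hence under some algorithm with $\alpha\le a$.

It is enough to treat each term of \eqref{eq:lower} separately. We split the second term into $(d/(Nm^2))^{1/4}$ and $(d^2/(Nm^3))^{1/4}$. Recall that $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, so $1+\chi^2\le e^{1/5}$ implies $\mathrm{TV}\le1/4$.

\emph{(a) The term $a$.} Take constant cells and independent signs with mean $a$. Then $\A=\alpha=a$, and soundness gives the claim directly.

\emph{(b) The term $\sqrt d/m$.} In each run, all records share one uniform cell. Under $\Pi_0$, the vector $\zeta$ is uniform and independent of the cell. Under $\Pi_1$, the algorithm holds independent uniform keys $z_1,\ldots,z_K\in\{\pm1\}^N$. Independently of its cell, a run is \emph{keyed} with probability $\epsilon$. A keyed run sets $\zeta$ to the key of its cell, and any other run draws a fresh uniform $\zeta$. Thus $\A=\epsilon$.

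The two data sets can be coupled to agree unless two keyed runs share a cell. So $\mathrm{TV}\le m^2\epsilon^2/(2K)$, and we may take $\epsilon=\min\{1,\sqrt K/(2m)\}$.

\emph{(c) The term $(d/(Nm^2))^{1/4}$.} From now on the records are independent, and so are their parameters under the priors. The cells are uniform. Under $\Pi_0$ the signs are unbiased. Under $\Pi_1$, we set $\E[\zeta_i|J_i=j]=\epsilon z_{ij}$ for independent uniform signs $z_{ij}$, so that $\A=\epsilon$. For $z,z'$ independent and uniform on $\{\pm1\}^K$,
\[
1+\chi^2=\Big(\E\big(1+\epsilon^2\,z\cdot z'/K\big)^m\Big)^N\le\cosh(m\epsilon^2/K)^{NK}\le\exp\Big(\frac{Nm^2\epsilon^4}{2K}\Big).
\]
We may take $\epsilon^4=\min\{1,2K/(5Nm^2)\}$.

\emph{(d) The term $(d^2/(Nm^3))^{1/4}$.} If $K<4m$, this follows from (c), so assume that $K\ge4m$. Under both priors, each record has a uniformly random set $H\subset[K]$ of $2m$ heavy cells, and
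\[
\PP(J_i=j\,|\,H)=\frac1{2K}+\frac{\mathbf 1_{j\in H}}{4m}.
\]
Under $\Pi_0$ the signs are unbiased. Under $\Pi_1$ they are unbiased in heavy cells and have mean $\epsilon z_{ij}$ in the other cells, with $z_{ij}$ as in (c). Then $\A=\epsilon(K-2m)/(2K)\ge\epsilon/4$.

Fix a record and condition on its $m$ observed cells, whose law is the same under both priors. Let $n_j$ count the occurrences of cell $j$. The posterior probability of $H$ is proportional to $\prod_{j\in H}\theta^{n_j}$, where $\theta=1+K/(2m)\ge3$. We claim that, for every set $E$ of observed cells, the posterior satisfies
\begin{equation}
\label{eq:swap}
\PP(H\cap E=\emptyset)\le\prod_{j\in E}2\theta^{1-n_j}.
\end{equation}
To see this, fix $j\in E$. Each $H$ disjoint from $E$ contains at least $m$ unobserved cells. Replacing one of them by $j$ multiplies the posterior weight by $\theta^{n_j}$ and gives a set disjoint from $E\setminus\{j\}$. Each such set arises in at most $K$ ways. Hence
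\[
m\theta^{n_j}\,\PP(H\cap E=\emptyset)\le K\,\PP\big(H\cap(E\setminus\{j\})=\emptyset\big).
\]
Since $K/m\le2\theta$, induction gives \eqref{eq:swap}.

Let $g_j=\sum_{l\ge1}\binom{n_j}{2l}\epsilon^{4l}$. It vanishes if $n_j\le1$, and is at most $2^{n_j-1}\epsilon^4$ otherwise. Let $H,H'$ be independent draws from the posterior. Under $\Pi_0$, the conditional likelihood ratio of this record's signs has second moment
\begin{align*}
\E\prod_j\big(1+g_j\mathbf 1_{j\notin H\cup H'}\big)
&=\sum_E\PP(H\cap E=\emptyset)^2\prod_{j\in E}g_j\\
&\le\prod_{j:\,n_j\ge2}\Big(1+4\epsilon^4(2/\theta^2)^{n_j-1}\Big)\le\Big(1+\frac{8\epsilon^4}{\theta^2}\Big)^{m/2}.
\end{align*}
Multiplying over records gives $1+\chi^2\le\exp(16Nm^3\epsilon^4/K^2)$. We may take $\epsilon^4=\min\{1,K^2/(80Nm^3)\}$.

\emph{(e) The last term.} Let $L=\lceil C\log(2Nd)\rceil$ with $C$ large, and put $\lambda_0=2mL/K$. If $\lambda_0>1$ or $a=0$, the term is $O(a)$ and (a) applies. Otherwise, define
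\[
s=\frac a{2L^3},\qquad\epsilon=\min\Big\{1,\frac s{\sqrt{L\lambda_0}}\Big\},\qquad y_0=\epsilon\lambda_0,
\]
and, for $k,l\in[L]$,
\[
\lambda_k=\lambda_0+\frac{k^2}{L^2},\qquad y_l=\sqrt{y_0^2+l^2s^2}.
\]
Then $\epsilon\ge c\min\{1,aL^{-4}\sqrt{d/m}\}$. Also $y_0\le s$, so $y_l\le2Ls\le a\lambda_k$.

Lagrange interpolation gives $P(0)=\sum_{k=1}^Lu_kP(k^2)$ for every polynomial $P$ of degree less than $L$, where
\[
u_k=\frac{2(-1)^{k-1}(L!)^2}{(L-k)!\,(L+k)!}\in[-2,2].
\]
With $\delta_x$ the point mass at $x$, put $D(\lambda,y)=\frac12\delta_{(\lambda,y)}+\frac12\delta_{(\lambda,-y)}-\delta_{(\lambda,0)}$. Define the signed measure
\[
\omega:=D(\lambda_0,y_0)-\sum_{k,l=1}^Lu_ku_l\,\frac{y_0^2}{y_l^2}\,D(\lambda_k,y_l).
\]
It annihilates every polynomial in $(\lambda,y)$ of total degree less than $L$. Indeed, each $D$ annihilates the monomials whose exponent of $y$ is zero or odd. For the remaining monomials, apply the interpolation formula once in $k^2$ and once in $l^2$.

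In particular, the positive and negative parts of $\omega$ have the same mass. Normalize them to probability measures $\pi_1$ and $\pi_0$, respectively. Both are supported on $\{\lambda_0\le\lambda\le2,\ |y|\le\lambda\}$, and $\pi_0$ is supported on $\{|y|\le a\lambda\}$. The positive part has mass $1$ on the two points $(\lambda_0,\pm y_0)$. Its remaining mass is at most
\[
4L\,\frac{y_0^2}{s^2}\sum_{l\ge1}l^{-2}\le7\lambda_0 .
\]
So $\pi_1$ gives these two points total probability at least $1/8$, and $\E_{\pi_1}\lambda\le15\lambda_0$.

Under $\Pi_0$ (respectively $\Pi_1$), every cell of every record receives an independent pair $(\lambda,y)$ from $\pi_0$ (respectively $\pi_1$). A record picks a cell with probability proportional to $\lambda$, and its sign then has mean $y/\lambda$. Under $\Pi_0$ we have $\alpha\le a$.

Under $\Pi_1$, the optimal advantage on a record is $\sum|y|/\sum\lambda$, where the sums run over its cells. The denominator exceeds $240K\lambda_0$ with probability at most $1/16$. The numerator is below $Ky_0/16$ with probability at most $e^{-K/64}\le1/16$, because $K\ge2L$. By Markov's inequality, with probability at least $3/4$, at least half of the records avoid both events. In that case $\A\ge\epsilon/7680$.

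It remains to compare the data. Give each cell two independent Poisson counts, one for each sign, with means $(\lambda\pm y)/2$. Expand the probabilities of these counts in powers of the two means. The terms of degree less than $L$ have equal averages under $\pi_0$ and $\pi_1$. The absolute values of the terms of degree $l$, summed over all counts, total $(2\lambda)^l/l!\le4^l/l!$. Thus the two laws of all the counts are within total variation
\[
NK\sum_{l\ge L}\frac{4^l}{l!}\le NKe^{-L}.
\]
The total count of a record has mean at least $2mL$, so it is below $m$ with probability at most $e^{-L/4}$. Otherwise, ordering its observations at random and keeping the first $m$ simulates its data exactly. Therefore $\mathrm{TV}\le NKe^{-L}+2Ne^{-L/4}\le1/4$.
\end{proof}

{\bf Remark.} The gain from a large population disappears if the attacker also knows $S_{-i}$. Take $(J,\zeta)$ from the constructions above for a single record, and give all $N$ records the score $(J,\zeta\prod_iS_i)$. The informed attacker's advantage, the value of $\alpha$ and the auditor's data are then those of the single-record problem. So an auditor that is sound against informed attackers obeys \eqref{eq:lower} with $N=1$, whatever the population size.

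\section{Applications}

We now apply the two theorems to discrete outputs, to noisy confidences and to noiseless confidences.

\subsection{The Square-Root Law}

Say that an auditor \emph{certifies advantage $\epsilon$} if it is sound and if, for every algorithm with $\alpha=0$, it outputs $\Ahat<\epsilon$ with probability greater than $3/4$.

\begin{corollary}
\label{cor:runs}
Consider the classification setting with $d\ge2$, and let $0<\epsilon\le c$. The least number of training runs with which an auditor certifies advantage $\epsilon$ is, up to absolute constant factors,
\begin{equation}
m^*=\frac{\sqrt d}\epsilon+\frac{\sqrt d}{\epsilon^2\sqrt N}+\frac{d^{2/3}}{\epsilon^{4/3}N^{1/3}}.
\end{equation}
With $O(m^*)$ runs, the audit also outputs $\Ahat<\epsilon$ with probability greater than $3/4$ whenever $\alpha\le c\,\epsilon\min\{1,\sqrt{m^*/d}\}$.
\end{corollary}

\begin{proof}
For the upper bound, use Theorem~\ref{thm:upper} with $\delta=1/5$ and $m$ a large multiple of $m^*$. For the lower bound, use Theorem~\ref{thm:lower} with $a=0$. It forces $\sqrt d/m$, $(d/(Nm^2))^{1/4}$ and $(d^2/(Nm^3))^{1/4}$ to be $O(\epsilon)$, and we solve for $m$.
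\end{proof}

If $N\ge\epsilon^{-2}+\sqrt d/\epsilon$, then $m^*$ has order $\sqrt d/\epsilon$. If also $\epsilon\le1/\sqrt d$, this many runs certify advantage $\epsilon$ for every $c\epsilon$-differentially private algorithm. Learning the attack is quadratically more expensive, by a standard argument.

\begin{proposition}
\label{prop:attack}
Consider the classification setting with $d\ge2$, and let $\epsilon\in(0,1]$. For every procedure that builds an attacker $h$ from $m$ training runs, there is an algorithm with $\A=\epsilon$ and $\E A(h)\le\epsilon^2\sqrt{3m/d}$.
\end{proposition}

\begin{proof}
Use the prior $\Pi_1$ from part (c) of the proof of Theorem~\ref{thm:lower}. Averaged over this prior, $\E A(h)\le\epsilon\,\E|\E[z_{11}|\text{data}]|$. Suppose that record $1$ falls in cell $1$ in $n$ of the runs. The two possible laws of these $n$ signs have Hellinger affinity $(1-\epsilon^2)^{n/2}$. Their total variation distance is therefore at most $\sqrt{1-(1-\epsilon^2)^n}\le\epsilon\sqrt n$. This distance is the mean of $|\E[z_{11}|\text{data}]|$ given $n$. Finally, $\E\sqrt n\le\sqrt{m/K}\le\sqrt{3m/d}$.
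\end{proof}

Thus reaching advantage $\epsilon/2$ can require $d/(12\epsilon^2)$ shadow models, for every $N$. The finite adversary in the audit may be far from optimal, and its failure still bounds the optimal attacker.

\subsection{Confidences with Gaussian Noise}

Let the raw scores lie in $[0,R]$, and let $T_i=U_i+\sigma Z_i$ with $Z_i$ standard Gaussian. Integrating the upper envelope of the Gaussian densities gives
\begin{equation}
d=\nu(\mathcal T)=1+\frac R{\sigma\sqrt{2\pi}}.
\end{equation}
With this $d$, Theorem~\ref{thm:upper} bounds the advantage of all measurable attackers. The certificate depends only on the observed runs, $R$ and $\sigma$. It uses no regularity constant of the optimal attack.

For $R\ge3\sigma$, Theorem~\ref{thm:lower} holds here too. Place the alphabet of its proof on a grid of spacing $3\sigma$ in $[0,R]$, which has order $d$ points. Adding noise does not increase $\alpha$. Rounding $T_i$ to the grid recovers $U_i$ with probability at least $3/4$ for each value of $U_i$, so noise reduces $\A$ by a factor of at most $2$. Hence, for large $N$, certification takes $\Theta(\epsilon^{-1}\sqrt{R/\sigma})$ runs.

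\subsection{Noiseless Confidences}
\label{sec:noiseless}

Confidences are often released without noise, as numbers with $b$ bits. By Theorem~\ref{thm:lower}, a certificate against all attackers then needs at least order $2^{b/2}$ runs. Practical attackers, however, use simple rules. Call $h$ a \emph{$k$-piece attacker} if each $h_i$ is constant on the parts of a partition of the scores into at most $k$ intervals. The partition may depend on $i$. The single-score Gaussian likelihood ratio test of \cite{carlini} has at most three pieces. A thresholded two-layer ReLU network with $k$ neurons has at most $2k+2$.

\begin{corollary}
Let $T_i=U_i\in\{0,\ldots,2^b-1\}$. There is an audit with $O(m\log(2b/\delta))$ runs such that, for every training algorithm, the following holds with probability at least $1-\delta$. Its output bounds the advantage of all $k$-piece attackers and is at most $Cb\,\rho_{2k}$.
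\end{corollary}

\begin{proof}
Every interval is a disjoint union of dyadic intervals, with at most two of each length $1,2,\ldots,2^{b-1}$. So a $k$-piece attacker can be written as $h=\sum_{l=1}^bh^{(l)}$. Here $h_i^{(l)}$ is bounded by $1$, depends only on the $l$ leading bits of the score, and is nonzero for at most $2k$ values of those bits.

For each $l$, apply Theorem~\ref{thm:upper} to the $l$ leading bits, with counting measure, $d=2k$ and failure probability $\delta/b$. The same runs serve for all $l$, and discarding bits does not increase $\alpha$. Since $A$ is linear in $h$, the sum of the $b$ outputs has the required properties.
\end{proof}

\section{Concluding Remarks}

We have shown that the failure of one shadow-model attack certifies the failure of all record-specific attacks on the same scores, for every training algorithm. We have also found the number of training runs that such a certificate requires. In a large population it is the square root of the number needed to learn the attack.

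The results have limitations. The guarantee is an average over the records and the randomness of training, and it concerns attackers that see only the target record's score. It is not a certificate of differential privacy. The absolute constants in our proofs are large and would have to be reduced for practical use. Finally, when $m<d$ and the term $\alpha\sqrt{d/m}$ dominates, our bounds differ by a factor of up to $\log^4(2Nd)$, and the exact order remains open.

\end{document}
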